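# On the Stability of Transitive Consistency for Linear Invertible Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thunberg, Bernard and Goncalves proved that invertible $d\times d$ matrices on the edges of a connected graph are transitively consistent exactly when an associated matrix $H$ has a nullspace of dimension $d$. This work determines the stable form of that theorem. Let $\nu$ be the least squares distance to transitive consistency, and let $\lambda_1\le\lambda_2\le\dots$ be the normalized eigenvalues of $H$. Suppose that the matrices and their inverses have norm at most $K$. Below an explicit threshold $K_*$, given by the spectral gap of the graph, we prove that

$$c(\nu/d)^{1+\alpha}\le\lambda_d\le C\nu^{1-\alpha},\qquad \lambda_{d+1}\ge c\,d^{-1-\alpha},$$

where $\alpha=\log K/\log K_*$. The constants depend neither on $d$ nor on the number of nodes. The threshold and the exponents are optimal. The first inequality is constructive and gives a worst-case guarantee for a spectral synchronization method over $GL(d,\mathbb R)$.

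**Key words:** Transformation synchronization, Cheeger inequality, spectral methods, sheaf Laplacian, expander graphs.

## 1 Introduction

Transformations that are estimated pairwise between coordinate frames are rarely transitively consistent. Spectral methods replace them by consistent ones, computed from a few eigenvectors. For orthogonal transformations this is supported by worst-case guarantees. For general invertible transformations the usual justification is a theorem about noise-free data. The obstacle is that scales accumulate along paths, so the blocks of the eigenvectors can be very large at some nodes and almost singular at others.

### 1.1 Problem

Let $\{G_{ij}\}$ be matrices in $GL(d,\mathbb R)$, indexed by the edges of a connected directed graph. They are *transitively consistent* if $G_{ij}=G_i^{-1}G_j$ on every edge, for some invertible $G_i$. Let $H$ be the matrix of the quadratic form that averages $\|G_{ij}x_j-x_i\|^2$ over the edges. The main theoretical result of Thunberg *et al.* [1, Section 3.5], see also [2, Proposition 8], is

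$$\{G_{ij}\}\text{ is transitively consistent}\iff\dim\ker H=d. \tag{1}$$

Let $\nu$ be the infimum, over invertible $G_i$, of the average of $\|G_{ij}-G_i^{-1}G_j\|_F^2$. Then (1) says that $\nu=0$ if and only if $\lambda_d=0<\lambda_{d+1}$. We ask for inequalities between these quantities that do not deteriorate as the graph grows.

### 1.2 Background

The closest earlier result is the Cheeger inequality of Bandeira, Singer and Spielman [3, Theorem 2.6] for orthogonal matrices. Let $s$ be the sum of the $d$ smallest eigenvalues of the normalized connection Laplacian, and let $\gamma$ be the spectral gap of the graph. They show that the $O(d)$ frustration constant lies between $s/d$ and $1026\,d^3s/\gamma$.

Guadagnuolo *et al.* [4] recently extended this approach to Bochner matrices, where the edges carry positive definite weights. The transport maps and the unknowns remain orthogonal there. In general $H$ differs from a Bochner matrix by a block diagonal term, so it is not covered.

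The matrix $H$ is a sheaf Laplacian. Hansen and Ghrist [5, Section 7.2] raised the problem of relating the spectrum of a sheaf to the size of a perturbation that creates global sections. Bodnar *et al.* [6] bound the smallest eigenvalue in terms of transport around cycles, but their lower bound decays with the size of the graph. Holmes *et al.* [7] use a quadratic cost of the same type for general matrix groups, as a surrogate that is evaluated empirically.

To our knowledge, no size-independent comparison between $\nu$ and the spectrum of $H$ was known over $GL(d,\mathbb R)$.

### 1.3 Methods and results

Suppose that the second eigenvalue of the random walk on the graph is at most $\rho\in(0,1)$, and that $\|G_{ij}\|,\|G_{ij}^{-1}\|\le K$, where $K>1$. Put

$$K_*=\frac{1+\sqrt{1-\rho^2}}{\rho},\qquad \alpha=\frac{\log K}{\log K_*}. \tag{2}$$

Our main result, Theorem 14, states that for $K<K_*$,

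$$c\Big(\frac{\nu}{d}\Big)^{1+\alpha}\le\lambda_d\le C\,\nu^{1-\alpha},\qquad \lambda_{d+1}\ge\frac{c}{d^{1+\alpha}}, \tag{3}$$

where $c,C>0$ depend only on $K$ and $\rho$. No noise model is assumed, and no bound is imposed on the unknown $G_i$. The result is sharp in three respects.

* Both bounds on $\lambda_d$ are attained up to constants, for every $\rho$, every $K<K_*$ and every $d$.
* The bound on $\lambda_{d+1}$ is attained up to a constant, for every $d$, when $K_*^2$ is an integer.
* For $K\ge K_*$, neither of $\nu$ and $\lambda_d$ is uniformly bounded by a multiple of any positive power of the other, and $\lambda_{d+1}$ can be arbitrarily small.

As in [3], we apply the spectral gap of the graph to the moduli of the blocks of the eigenvectors. Here these moduli are far from constant even without noise, and we need the exact order of their tails.

That a spectral gap gives exponential tails goes back to Gromov and Milman [8], with matrix versions in [9,10]. The use of the Golden–Thompson inequality for matrix tails is due to Ahlswede and Winter [11]. The relation $\rho=1/\cosh(\log K_*)$ also occurs in the comparison of spectral radius and volume growth [12]. Our normalization of the eigenvectors resembles Tyler's estimator of scatter [13]. The new ingredient is a trace inequality that holds at the critical exponent and has a positive remainder, which absorbs the noise.

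### 1.4 Outline

Section 2 fixes notation. Section 3 proves (3) and presents the algorithm. Section 4 contains the examples that establish sharpness.

## 2 Preliminaries

### 2.1 Directed graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n\ge2$ nodes, connected when directions are ignored. Loops are allowed. The edges have weights $a_{ij}>0$ with sum $1$, and $a_{ij}=0$ for $(i,j)\notin\mathcal E$. Put

$$\pi_i=\tfrac12\sum_j(a_{ij}+a_{ji}),\qquad \mathbb E_iz_i=\sum_i\pi_iz_i,\qquad \mathbb E_{ij}z_{ij}=\sum_{(i,j)\in\mathcal E}a_{ij}z_{ij}.$$

Then $\mathbb E_{ij}(z_i+z_j)=2\,\mathbb E_iz_i$. The random walk matrix $M_{ij}=(a_{ij}+a_{ji})/(2\pi_i)$ is self-adjoint with respect to $\pi$.

**Definition 1** *($\rho$-expander).* For $\rho\in(0,1)$, the weighted graph is a $\rho$-expander if the second largest eigenvalue of $M$ is at most $\rho$.

Every connected graph is a $\rho$-expander for some $\rho$. With $\kappa=\log K_*$ it holds that $\cosh\kappa=1/\rho$. For symmetric matrices $A,B$ define

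$$q(A,B)=\operatorname{tr}(AB)-\tfrac{\rho}{2}\operatorname{tr}(A^2+B^2).$$

**Lemma 2.** *For symmetric matrices $A_i$ on the nodes of a $\rho$-expander,*

$$\mathbb E_{ij}\,q(A_i,A_j)\le(1-\rho)\|\mathbb E_iA_i\|_F^2.$$

*Proof:* For scalars with mean $\bar z$, the spectral theorem gives $\mathbb E_{ij}z_iz_j\le\bar z^2+\rho(\mathbb E_iz_i^2-\bar z^2)$. Sum this over the matrix entries. ∎

### 2.2 Transformations

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

**Definition 3** *($K$-bounded collection).* The collection $\{G_{ij}\}_{(i,j)\in\mathcal E}$ is $K$-bounded if $\|G_{ij}\|\le K$ and $\|G_{ij}^{-1}\|\le K$ on every edge.

For $X\in\mathbb R^{nd\times r}$ with blocks $X_i\in\mathbb R^{d\times r}$, and for $G_i\in GL(d,\mathbb R)$, let

$$f(X)=\mathbb E_{ij}\|G_{ij}X_j-X_i\|_F^2=\operatorname{tr}(X^THX),$$

$$g(\{G_i\})=\mathbb E_{ij}\|G_{ij}-G_i^{-1}G_j\|_F^2,\qquad \nu=\inf g.$$

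Consistency means that the products around cycles equal $I$, which is a closed condition. Hence $\nu=0$ exactly for consistent collections.

Let $\lambda_1\le\dots\le\lambda_{nd}$ be the eigenvalues of $H$ relative to $\operatorname{diag}(\pi)\otimes I_d$. They are the min-max values of $f(x)/\mathbb E_i\|x_i\|^2$, and eigenvectors and orthogonality refer to this inner product. For a $K$-bounded collection, the choice $G_i=I$ and the Cauchy–Schwarz inequality give

$$\nu\le(K+1)^2d,\qquad \lambda_{nd}\le2(K^2+1). \tag{4}$$

**Remark 4.** If $\pi$ is uniform, the $\lambda_k$ are the eigenvalues used in [1], up to a common factor. A loop-free graph can always be brought to this case by adding loops with $G_{ii}=I$. This only rescales $f$ and $g$, and $\rho$ then refers to the graph with loops.

### 2.3 Matrix functions

Write $|Z|=(Z^TZ)^{1/2}$. We use the following standard facts [14].

**(F1)** The square root and the logarithm preserve the semidefinite order, and inversion reverses it. If $A\preceq B$, then $\operatorname{tr}e^A\le\operatorname{tr}e^B$.

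**(F2)** (Golden–Thompson) For symmetric $A,B$ it holds that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

**(F3)** The Schatten norms $\|\cdot\|_{S_p}$ satisfy Hölder's inequality.

**(F4)** If $\phi$ is $\Lambda$-Lipschitz, then for symmetric $A,B$ and rectangular $Z,W$,

$$\|\phi(A)-\phi(B)\|_F\le\Lambda\|A-B\|_F,\qquad \|\phi(|Z|)-\phi(|W|)\|_F\le\sqrt2\,\Lambda\|Z-W\|_F.$$

The first bound in (F4) follows by expanding in eigenbases of $A$ and $B$. The second is a form of the Araki–Yamagami inequality. It follows by applying the first to $x\mapsto\phi(|x|)$, the matrix $\left[\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right]$ and its counterpart for $W$.

For positive semidefinite matrices, write $P\sim P'$ if $K^{-1}P\preceq P'\preceq KP$. If $\|G\|,\|G^{-1}\|\le K$, then (F1) gives $|GZ|\sim|Z|$.

## 3 Linear invertible transformations

In this section $\mathcal G$ is a $\rho$-expander and the collection is $K$-bounded, with $1<K<K_*$. Put $\theta=1/\alpha>1$, so that $K^\theta=K_*$. The letters $c,C$ denote positive constants that depend only on $K$ and $\rho$ and may change between occurrences.

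### 3.1 Inequalities on a single edge

For a parameter $t\in(0,1)$ put $\tau=t^\theta$, so that $t=\tau^\alpha$. For $p\ge0$ define

$$h(p)=\frac{t(1+p)}{t+p},\qquad u(p)=h(p)^\theta,\qquad \psi(p)=\sqrt{u(p)}.$$

The function $u$ decreases strictly from $1$ to $\tau$, and

$$u(p)\ge2^{-\theta}\ \text{ for }p\le t,\qquad u(p)\le\tau(1+1/p)^\theta,\qquad |\psi'(p)|\le\frac{\theta}{2(t+p)}. \tag{5}$$

For $P\succeq0$ let

$$\Gamma(P)=\operatorname{tr}\big(u(P)^3+t\,u(P)^{2-\alpha}\big).$$

No constant below depends on $t$ or on the size of the matrices.

**Lemma 5.** *If $P\sim P'$, then*

$$q(u(P),u(P'))\ge c\,\Gamma(P)\qquad\text{and}\qquad \operatorname{tr}u(P')^3\le K_*^3\operatorname{tr}u(P)^3.$$

*Proof:* Let $\omega(p)=\frac{t}{t+p}+\frac{p}{1+p}\in(0,1]$. Then $-p\,h'(p)/h(p)=1-\omega(p)$, and $\omega(sp)\ge\omega(p)/K$ for $s\in[1/K,K]$. Integration in $\log s$ shows that both $\log h(p/K)-\log h(p)$ and $\log h(p)-\log h(Kp)$ are at most

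$$(1-\omega(p)/K)\log K.$$

Since $h(p)=t+t(1-t)/(t+p)$, fact (F1) gives

$$\log h(KP)\preceq\log h(P')\preceq\log h(P/K).$$

Put $L=\log u(P)$, $L'=\log u(P')$, $D=L'-L$ and $S=L'+L$. The two preceding statements yield

$$-\kappa N\preceq D\preceq\kappa N,\qquad\text{where }N=I-\omega(P)/K,\quad 0\prec N\preceq I.$$

In particular $L'\preceq L+\kappa I$, which proves the second claim by (F1).

Write $D=\kappa N^{1/2}EN^{1/2}$ with $E$ symmetric and $\|E\|\le1$. Then $D^2=\kappa^2N^{1/2}(ENE)N^{1/2}\preceq\kappa^2N$. For $|x|\le\kappa$, the power series of $\cosh$ gives $\rho\cosh x\le\rho+(1-\rho)x^2/\kappa^2$. Hence

$$I-\rho\cosh D\succeq(1-\rho)(I-N)=\frac{1-\rho}{K}\,\omega(P).$$

By (F2), $\operatorname{tr}(e^Le^{L'})\ge\operatorname{tr}e^S$ and $\operatorname{tr}e^{S\pm D}\le\operatorname{tr}(e^Se^{\pm D})$. Since $S-D=2L$ and $S+D=2L'$,

$$q(e^L,e^{L'})\ge\operatorname{tr}\big(e^S(I-\rho\cosh D)\big)\ge\frac{1-\rho}{K}\operatorname{tr}\big(e^S\omega(P)\big).$$

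Using (F2) again, and then $S\succeq2L-\kappa I$, we get

$$\operatorname{tr}\big(e^S\omega(P)\big)\ge\operatorname{tr}e^{S+\log\omega(P)}\ge K_*^{-1}\operatorname{tr}\big(u(P)^2\omega(P)\big).$$

Finally, $\frac{t}{1+p}\le\frac{t}{t+p}\le\frac1{1+p}$ implies $\omega\ge h\ge u$ and $\omega\ge t/h=t\,u^{-\alpha}$. Thus $u^2\omega\ge\frac12(u^3+t\,u^{2-\alpha})$. ∎

The term $u^3$ makes it possible to perturb $P'$ at a quadratic cost.

**Lemma 6.** *If $P\sim P'$ and $Q\succeq0$, then*

$$q(u(P),u(Q))\ge c\,\Gamma(P)-C\|\psi(Q)-\psi(P')\|_F^2.$$

*Proof:* Let $U=u(P)$, $U'=u(P')$, $V=u(Q)$ and $e=\|\psi(Q)-\psi(P')\|_F$. Let $m$ be the largest $S_3$-norm of $U,U',V$. It holds that

$$q(U,V)-q(U,U')=\operatorname{tr}\Big[(V-U')\big(U-\tfrac\rho2(U'+V)\big)\Big]. \tag{6}$$

Moreover,

$$V-U'=\psi(Q)\big(\psi(Q)-\psi(P')\big)+\big(\psi(Q)-\psi(P')\big)\psi(P').$$

Hölder's inequality with $\frac23=\frac12+\frac16$ gives $\|V-U'\|_{S_{3/2}}\le2e\,m^{1/2}$. Hence (6) is at most $4e\,m^{3/2}$ in absolute value.

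The function $x^3$ is $3$-Lipschitz on $[0,1]$. By (F4),

$$\|V\|_{S_3}^{3/2}=\|\psi(Q)^3\|_F\le\|\psi(P')^3\|_F+3e=\|U'\|_{S_3}^{3/2}+3e.$$

The second claim of Lemma 5 now gives $m^{3/2}\le K_*^{3/2}\Gamma(P)^{1/2}+3e$. By its first claim,

$$q(U,V)\ge c\,\Gamma(P)-4K_*^{3/2}e\,\Gamma(P)^{1/2}-12e^2.$$

Young's inequality completes the proof. ∎

To control small and large singular values together, define

$$F(p)=u(p)-\tau p,\qquad \Sigma(P)=\Gamma(P)+\tau^2\operatorname{tr}P^2.$$

**Lemma 7.** *Let $Z,W\in\mathbb R^{d\times r}$ and $\|G\|,\|G^{-1}\|\le K$. Put $P=|Z|$, $Q=|W|$ and $e=\|GZ-W\|_F$. Then*

$$q(F(P),F(Q))\ge c\big(\Sigma(P)+\Sigma(Q)\big)-C\tau^2r-Ct^{-2}e^2.$$

*Proof:* Let

$$T(P,Q)=\tfrac12q(u(P),u(Q))+\tfrac{\tau^2}{2}q(P,Q)-\tau\operatorname{tr}(u(P)Q).$$

Expansion gives

$$q(F(P),F(Q))=T(P,Q)+T(Q,P)+\rho\tau\operatorname{tr}\big(u(P)P+u(Q)Q\big),$$

and the last term is nonnegative. Since $\|G^{-1}W-Z\|_F\le Ke$, the roles of $P$ and $Q$ can be exchanged. It therefore suffices to prove

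$$T(P,Q)\ge c\,\Sigma(P)-C\tau^2r-Ct^{-2}e^2. \tag{7}$$

Let $P'=|GZ|$. Then $P'\sim P$, and $\|Q-P'\|_F\le\sqrt2e$ by (F4). We treat the three terms of $T$ in turn.

(1) By Lemma 6, (5) and (F4),

$$q(u(P),u(Q))\ge c\,\Gamma(P)-Ct^{-2}e^2.$$

(2) Both $KP-P'$ and $KP'-P$ are positive semidefinite, so their product has nonnegative trace. That is,

$$\operatorname{tr}(PP')\ge\frac{K}{K^2+1}\operatorname{tr}(P^2+P'^2).$$

Since $K<K_*$, we have $K/(K^2+1)>\rho/2$, and so $q(P,P')\ge c\operatorname{tr}P^2$. The identity (6), applied to $P,P',Q$, gives $|q(P,Q)-q(P,P')|\le Ce(\|P\|_F+e)$. Thus

$$q(P,Q)\ge c\operatorname{tr}P^2-Ce^2.$$

(3) Since $P'\preceq KP$ and $\tau^2u^2\le t\,u^{2-\alpha}$,

$$\tau\operatorname{tr}(u(P)Q)\le K\tau\operatorname{tr}(u(P)P)+\sqrt2\,e\,\Gamma(P)^{1/2}.$$

Let $\epsilon>0$. For $p\ge1$, (5) gives

$$\tau u(p)p\le2^\theta\tau^2p\le\epsilon\tau^2p^2+C_\epsilon\tau^2.$$

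For $p\le1$, Young's inequality with the exponent $2-\alpha>1$ gives

$$\tau u(p)p\le\tau^2\,\frac{u(p)}{\tau}\le\epsilon\tau^2\Big(\frac{u(p)}{\tau}\Big)^{2-\alpha}+C_\epsilon\tau^2=\epsilon\,t\,u(p)^{2-\alpha}+C_\epsilon\tau^2.$$

Summing over the $r$ eigenvalues of $P$, we obtain

$$\tau\operatorname{tr}(u(P)Q)\le(K+1)\epsilon\,\Sigma(P)+C_\epsilon(\tau^2r+e^2).$$

For $\epsilon$ small in terms of $K$ and $\rho$, the three bounds imply (7). ∎

### 3.2 Balanced bases and the spectrum of the $H$-matrix

A basis of an eigenspace may be multiplied from the right by any invertible matrix. We use this freedom to make the right-hand side in Lemma 2 vanish. Call $Y\in\mathbb R^{nd\times r}$ *balanced* if $\mathbb E_iF(|Y_i|)=0$.

**Lemma 8.** *Let $X\in\mathbb R^{nd\times r}$ have rank $r$, and let $\Omega(p)=\int_0^p(1-F(s))\,ds/s$. The function*

$$J(B)=\mathbb E_i\operatorname{tr}\Omega(|X_iB|)-\log|\det B|$$

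*attains its minimum on $GL(r,\mathbb R)$, and $XB$ is balanced for every minimizer $B$.*

*Proof:* The integral converges because $F(0)=1$, and $\Omega(p)\ge\tau p$. As $X$ has full column rank, $B\mapsto\mathbb E_i\operatorname{tr}|X_iB|$ is a norm. Hence $J(B)\ge\sum_k(b\sigma_k-\log\sigma_k)$ for some $b>0$, where the $\sigma_k$ are the singular values of $B$. The sublevel sets of $J$ are thus compact subsets of $GL(r,\mathbb R)$, and a minimizer $B$ exists.

Put $P_i=|X_iB|$ and let $S$ be symmetric. The matrix $|X_iBe^{sS}|^2=e^{sS}P_i^2e^{sS}$ has constant rank, so its nonzero eigenvalues stay away from $0$ for small $s$. On its spectrum, $a\mapsto\Omega(\sqrt a)$ therefore agrees with a fixed smooth function. Since $p\,\Omega'(p)=1-F(p)$, differentiation of the trace gives

$$\frac{d}{ds}\Big|_{s=0}\operatorname{tr}\Omega(|X_iBe^{sS}|)=\operatorname{tr}\big(S(I-F(P_i))\big).$$

The derivative of $\log|\det(Be^{sS})|$ is $\operatorname{tr}S$. Minimality gives $\operatorname{tr}(S\,\mathbb E_iF(P_i))=0$ for all symmetric $S$. ∎

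**Lemma 9.** *There is $c_0=c_0(K,\rho)>0$ with the following property. Suppose that $\lambda_r\le c_0t^2\tau^2$. Let $Y\in\mathbb R^{nd\times r}$ be balanced, with columns in the span of the first $r$ eigenvectors. Let $N_i$ be the number of eigenvalues of $|Y_i|$ in $[0,t]$. Then*

$$\mathbb E_iN_i\le C\tau^2r\qquad\text{and}\qquad f(Y)\le Ct^2\tau^2r.$$

*Proof:* Put $P_i=|Y_i|$. Apply Lemma 7 with $Z=Y_j$, $W=Y_i$ and $G=G_{ij}$, and average over the edges. By Lemma 2 the left-hand side is nonpositive. Hence, for some $C_1=C_1(K,\rho)$,

$$\mathbb E_i\Sigma(P_i)\le C_1\tau^2r+C_1t^{-2}f(Y).$$

The assumption on the columns gives

$$f(Y)\le\lambda_r\,\mathbb E_i\operatorname{tr}P_i^2\le c_0t^2\,\mathbb E_i\Sigma(P_i).$$

With $c_0=1/(2C_1)$ we obtain $\mathbb E_i\Sigma(P_i)\le2C_1\tau^2r$, and the bound on $f(Y)$ follows. By (5), $N_i\le2^{3\theta}\Sigma(P_i)$. ∎

**Proposition 10.** *For $d<r\le nd$ it holds that $\lambda_r\ge c\,(1-d/r)^{1+\alpha}$.*

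*Proof:* We may assume that $\lambda_r<c_0$. Take any $t\in(0,1)$ with $\lambda_r\le c_0t^2\tau^2=c_0\tau^{2(1+\alpha)}$. Lemma 8 provides a matrix $Y$ to which Lemma 9 applies. Each $Y_i$ has $d$ rows, so $N_i\ge r-d$. Hence $1-d/r\le C\tau^2$. Taking the infimum over the admissible $t$ gives the claim. ∎

### 3.3 A least squares method

The method below adds steps (2) and (3) to Algorithm 2 of [1]. Step (2) involves $d^2$ unknowns, regardless of $n$.

**Algorithm 1** (with parameter $t\in(0,1)$)

1. Let the columns of $X\in\mathbb R^{nd\times d}$ be the first $d$ eigenvectors.
2. Let $Y=XB$, where $B$ minimizes the function $J$ of Lemma 8.
3. In a singular value decomposition of each $Y_i$, replace every singular value below $t$ by $t$. Call the result $\hat Y_i$.
4. Return $G_i=\hat Y_i^{-1}$.

**Proposition 11.** *If $0<\lambda_d<c_0$ and $t=(\lambda_d/c_0)^{\alpha/(2+2\alpha)}$, the output of Algorithm 1 satisfies*

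$$g(\{G_i\})\le C\,d\,\lambda_d^{1/(1+\alpha)}.$$

*For every value of $\lambda_d$ it holds that $\nu\le C\,d\,\lambda_d^{1/(1+\alpha)}$.*

*Proof:* Take any $t\in(0,1)$ with $\lambda_d\le c_0t^2\tau^2$. By construction, $\|\hat Y_i^{-1}\|\le1/t$ and $\|\hat Y_i-Y_i\|_F^2\le t^2N_i$. Since $G_{ij}-G_i^{-1}G_j=(G_{ij}\hat Y_j-\hat Y_i)\hat Y_j^{-1}$,

$$\|G_{ij}-G_i^{-1}G_j\|_F^2\le3t^{-2}\|G_{ij}Y_j-Y_i\|_F^2+3K^2(N_i+N_j).$$

Lemma 9 gives $g\le Cd\tau^2$. For the stated $t$ we have $\tau^2=(\lambda_d/c_0)^{1/(1+\alpha)}$. If $\lambda_d=0$, let $t\to0$. If $\lambda_d\ge c_0$, use (4). ∎

**Remark 12.** Some modification of the blocks is necessary. For $d=1$, attach a new node to the graph by two opposite edges of equal weight, carrying $+1$ and $-1$. Every eigenvector with eigenvalue below $2$ vanishes at that node.

### 3.4 The converse bound

For the converse we start from a nearly optimal collection $\{G_i\}$ and truncate the vectors $G_i^{-1}v$ where they are large. The truncation is not linear in $v$. It is odd, however, which suffices for the classical topological form of the min-max principle.

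**Proposition 13.** *It holds that $\lambda_d\le C\nu^{1-\alpha}$.*

*Proof:* By (4) we may assume that $\nu<1/4$. Take $\tau$ with $\nu<\tau^2<1/4$ and put $t=\tau^\alpha$. Choose $\{G_i\}$ with $g\le\tau^2$. Let $\Delta_{ij}=G_{ij}-G_i^{-1}G_j$ and $\delta_{ij}=\|\Delta_{ij}\|$, so that $\mathbb E_{ij}\delta_{ij}^2\le\tau^2$.

For a unit vector $v\in\mathbb R^d$ put $y_i=G_i^{-1}v$. Then $G_{ij}y_j-y_i=\Delta_{ij}y_j$. Since $u$ decreases strictly from $1$ to $\tau$, there is a unique $m=m(v)>0$ such that

$$\mathbb E_i\,u(p_i)=2\tau,\qquad\text{where }p_i=m/\|y_i\|.$$

The function $m(v)$ is continuous and even.

(1) *The distribution of the $p_i$.* On each edge, $\|y_i\|/\|y_j\|\in[K^{-1}-\delta_{ij},K+\delta_{ij}]$. If $\delta_{ij}\le1/(2K)$, this implies

$$|\log(p_i/p_j)|\le\log K+2K\delta_{ij}.$$

Let $p'$ be the point of $[p_j/K,Kp_j]$ nearest to $p_i$. By (5), $\psi$ is $(\theta/2)$-Lipschitz as a function of $\log p$. Hence

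$$|\psi(p_i)-\psi(p')|\le2\theta K\delta_{ij}.$$

This also holds when $\delta_{ij}>1/(2K)$, because $0\le\psi\le1$. Lemma 6, for $1\times1$ matrices, gives $q(u(p_j),u(p_i))\ge c\,\Gamma(p_j)-C\delta_{ij}^2$. The same argument applies with $p_i$ and $p_j$ exchanged. Averaging both bounds and using Lemma 2, we get

$$\mathbb E_i\Gamma(p_i)\le C\tau^2. \tag{8}$$

By (5) and (8), the nodes with $p_i\le t$ have total $\pi$-weight at most $C\tau^2$.

Next, $w_i=u(p_i)/\tau$ has mean $2$, and $\mathbb E_iw_i^{2-\alpha}\le C$ by (8). The nodes with $w_i\ge3/2$ contribute at least $1/2$ to the mean. By Hölder's inequality, their total weight is at least $c$. At these nodes $(1+1/p_i)^\theta\ge3/2$ by (5), so $p_i\le C$.

(2) *Test vectors.* Define

$$x_i(v)=\frac{y_i}{\max\{m,\ t\|y_i\|\}},\qquad\text{so that }\|x_i\|=\min\{1/p_i,\,1/t\}.$$

By part (1), $\mathbb E_i\|x_i\|^2\ge c$.

If $p_i,p_j>t$, then $\|G_{ij}x_j-x_i\|=\|\Delta_{ij}x_j\|\le\delta_{ij}/t$. The other edges have total weight at most $C\tau^2$, and their residuals are at most $(K+1)/t$. Hence, for every unit vector $v$,

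$$\frac{f(x(v))}{\mathbb E_i\|x_i(v)\|^2}\le C\,\frac{\tau^2}{t^2}=C\tau^{2(1-\alpha)}.$$

(3) *Choice of $v$.* The inner products of $x(v)$ with the first $d-1$ eigenvectors define a continuous odd map from the unit sphere of $\mathbb R^d$ to $\mathbb R^{d-1}$. By the Borsuk–Ulam theorem it has a zero. For $d=1$ there is no condition to satisfy. At such a $v$, the quotient above is at least $\lambda_d$. Letting $\tau^2$ decrease to $\nu$ completes the proof. ∎

Propositions 10, 11 and 13 combine into the main result.

**Theorem 14.** *Let $0<\rho<1$ and $1<K<K_*$, with $K_*$ and $\alpha$ as in (2). There are $c,C>0$, depending only on $K$ and $\rho$, such that for every $d\ge1$, every $K$-bounded collection in $GL(d,\mathbb R)$ on a $\rho$-expander satisfies*

$$c\,(\nu/d)^{1+\alpha}\le\lambda_d\le C\,\nu^{1-\alpha}\qquad\text{and}\qquad\lambda_{d+1}\ge c\,d^{-1-\alpha}.$$

**Remark 15.** The uniformly weighted complete graph is a $\rho$-expander for every $\rho\in(0,1)$. There every $K$ is admissible, with $\alpha$ arbitrarily small.

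**Remark 16.** There is no threshold for Euclidean transformations. Suppose that the $G_{ij}$ are rigid motions in homogeneous coordinates, with translations of length at most $\beta$. Conjugation by $\operatorname{diag}(sI,1)$, where $0<s\le1$, makes the collection $(1+s\beta)$-bounded. It changes $\nu$ and each $\lambda_k$ by a factor between $s^2$ and $s^{-2}$. Thus (3) holds for every $\alpha\in(0,1)$, with constants depending on $\alpha$, $\beta$ and $\rho$. Here $\nu$ is still the infimum over all invertible $G_i$.

## 4 Sharpness

In this section $K>1$ is arbitrary. We write $A\asymp B$ if $cB\le A\le CB$, with constants depending only on $K$ and $\rho$.

### 4.1 Generating graphs and transformations

Take the nodes $0,1,\dots,R$, where $R\ge4$. Give both edges $(k,k+1)$ and $(k+1,k)$ a weight $a_k$ proportional to $K_*^{2k}$. Then $a_k\asymp K_*^{2(k-R)}$ and $\pi_k\asymp K_*^{2(k-R)}$.

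**Lemma 17.** *This graph is a $\rho$-expander.*

*Proof:* From an interior node the walk moves up with probability $\beta=K_*^2/(1+K_*^2)$. Let $z$ be a nonconstant eigenvector of $M$. Its differences $z_{k+1}-z_k$ form an eigenvector, with the same eigenvalue, of a tridiagonal matrix. That matrix has superdiagonal $\beta$, subdiagonal $1-\beta$, and diagonal $(\beta-1,0,\dots,0,-\beta)$.

It is similar to a symmetric tridiagonal matrix with nonpositive diagonal and off-diagonal entries $\sqrt{\beta(1-\beta)}$. Its eigenvalues are therefore at most $2\sqrt{\beta(1-\beta)}=\rho$. ∎

For $b\in[1/K,K]$ and $0\le m<R$, put $\gamma_{ij}=b^{i-j}$ on every edge, except that $\gamma_{m+1,m}=-b$. Let $\mu_1\le\mu_2\le\dots$ be the eigenvalues for this scalar collection. With $x_k=b^kz_k$ and $s=(bK_*)^2$,

$$\frac{f(x)}{\mathbb E_ix_i^2}\asymp\frac{s^mz_m^2+\sum_{k<R}s^k(z_{k+1}-z_k)^2}{\sum_{k\le R}s^kz_k^2}. \tag{9}$$

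Here we used $(z_m-z_{m+1})^2+(z_m+z_{m+1})^2\asymp(z_m-z_{m+1})^2+z_m^2$. We form two $K$-bounded collections in dimension $d$:

$$\text{type I: }G_{ij}=\gamma_{ij}I_d,\qquad\text{type II: }G_{ij}=\operatorname{diag}(\gamma_{ij},I_{d-1}).$$

**Lemma 18.** *For type I, $\lambda_d=\mu_1$, $\lambda_{d+1}=\mu_2$ and $\nu\asymp d\,a_m$. For type II, $\lambda_d\ge\min\{\mu_1,2(1-\rho)\}$ and $0<\nu\le Ca_m$.*

*Proof:* In both cases $H$ splits into $d$ scalar problems. The scalar collection that is identically $1$ has a simple zero eigenvalue, and its other eigenvalues are at least $2(1-\rho)$. This gives the spectral claims.

Neither collection is consistent, so $\nu>0$. Undoing the change of sign gives the upper bounds on $\nu$.

For the lower bound in type I, let $A=G_m^{-1}G_{m+1}$ have the complex eigenvalues $\zeta_1,\dots,\zeta_d$. By Schur triangularization,

$$\|b^{-1}I-A\|_F^2+\|bI+A^{-1}\|_F^2\ge\sum_k\big(|b^{-1}-\zeta_k|^2+|b+\zeta_k^{-1}|^2\big)\ge d/K^2. \tag{10}$$

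The last step holds because, for each $k$, either $\operatorname{Re}\zeta_k\le0$ or $\operatorname{Re}\zeta_k^{-1}>0$. ∎

### 4.2 The exponents and the threshold

**Proposition 19.** *Let $0<\rho<1$, $K>1$ and $d\ge1$. For each statement below there is a sequence of $K$-bounded collections on $\rho$-expanders along which it holds.*

1. *If $K<K_*$: $\ 0<\nu\to0$ and $\lambda_d\le C(\nu/d)^{1+\alpha}$.*
2. *If $K<K_*$: $\ 0<\nu\to0$ and $\lambda_d\ge c\,\nu^{1-\alpha}$.*
3. *If $K=K_*$: $\ 0<\nu\to0$ and $\lambda_d\ge c/\log^2(1/\nu)$.*
4. *If $K>K_*$: $\ \nu\to0$ and $\lambda_d\ge c$.*
5. *If $K\ge K_*$: $\ \lambda_{d+1}\to0$ and $\nu\ge c\,d$.*

*Proof:* We let $R\to\infty$ and use Lemma 18 throughout.

(1) Take type I with $b=K$ and $m=0$. Then $\nu/d\asymp K_*^{-2R}$. The choice $z\equiv1$ in (9) gives $\mu_1\le C(KK_*)^{-2R}=C(K_*^{-2R})^{1+\alpha}$.

For (2)–(4), take type II with $b=1/K$ and $m=0$. Then $s=(K_*/K)^2$ and $\nu\le CK_*^{-2R}$. Let $\mathcal N$ be the numerator on the right of (9). The Cauchy–Schwarz inequality gives

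$$z_k^2\le\Big(1+\sum_{l<k}s^{-l}\Big)\mathcal N.$$

(2) Here $s>1$, so the denominator is at most $Cs^R\mathcal N$. Thus $\mu_1\ge cs^{-R}=c(K_*^{-2R})^{1-\alpha}$.

(3) Here $s=1$, so the denominator is at most $CR^2\mathcal N$. Thus $\mu_1\ge cR^{-2}$, while $\log(1/\nu)\ge cR$ for large $R$.

(4) Here $s<1$. The vector $v_k=s^{k/2}z_k$ satisfies $v_0=z_0$ and $v_{k+1}=\sqrt s\,v_k+s^{(k+1)/2}(z_{k+1}-z_k)$. Hence $\|v\|\le\sqrt s\,\|v\|+\sqrt{\mathcal N}$, and $\mu_1\ge c$.

(5) Take type I with $b=1/K_*$ and $m=R-1$. Then $s=1$ and $\nu\asymp d$. On vectors with $z_0=z_m=z_R=0$, the right-hand side of (9) is the Rayleigh quotient of the Dirichlet Laplacian of a path of length $m$. Its first two eigenvalues are $O(R^{-2})$, so $\mu_2\to0$. ∎

### 4.3 The gap above $\lambda_d$

Marcus, Spielman and Srivastava [15] proved that every bipartite Ramanujan graph has a $2$-lift that is Ramanujan. Start from a complete bipartite graph. For every integer $\ell\ge2$ and every $n=2^j(\ell+1)$ with $j\ge1$, this gives an $(\ell+1)$-regular graph on $n$ nodes whose second adjacency eigenvalue is at most $2\sqrt\ell$. With both orientations of each edge and uniform weights, it is a $\rho$-expander with $K_*=\sqrt\ell$.

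**Proposition 20.** *Suppose that $\ell=K_*^2$ is an integer and $1<K<K_*$. For every $d$ there is a $K$-bounded collection on an unweighted regular $\rho$-expander with $\lambda_{d+1}\le C\,d^{-1-\alpha}$.*

*Proof:* By (4) we may assume that $d\ge2\ell+1$. Take one of the graphs above with $(d+1)/2<n\le d+1$, and put $w_{ik}=K^{\operatorname{dist}(i,k)}$.

A ball of radius $R$ contains at most $3\ell^R$ nodes. So, for each $k$, at most $n/2$ nodes $i$ satisfy $\ell^{\operatorname{dist}(i,k)}\le n/6$, and $i=k$ is one of them. Since $K^2=\ell^\alpha$,

$$\frac1n\sum_{i\ne k}w_{ik}^2\ge\frac12\Big(\frac n6\Big)^\alpha. \tag{11}$$

At node $i$, label the standard basis of $\mathbb R^{n-1}$ as $\{e_k\}_{k\ne i}$. Define $G_{ij}$, from the copy at $j$ to the copy at $i$, by

$$G_{ij}e_k=\frac{w_{ik}}{w_{jk}}\,e_k\quad(k\ne i,j),\qquad G_{ij}e_i=e_j.$$

This collection is $K$-bounded. For $z\in\mathbb R^n$ put $x_i=\sum_{k\ne i}z_kw_{ik}e_k$. Then $G_{ij}x_j-x_i=K(z_i-z_j)e_j$, so $f(x)\le4K^2\|z\|^2/n$. By (11), $\mathbb E_i\|x_i\|^2\ge c\,n^\alpha\|z\|^2$.

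Hence there are $n$ eigenvalues of size at most $Cn^{-1-\alpha}$. Replacing $G_{ij}$ by $\operatorname{diag}(G_{ij},I_{d-n+1})$ raises the dimension to $d$ and adds $d-n+1$ zero eigenvalues. ∎

**Remark 21.** The lower bound on $\lambda_d$ is also attained on these unweighted graphs. Fix $k$, put $G_{ij}=(w_{ik}/w_{jk})I_d$, and change the sign on one directed edge at $k$. Then (10) gives $\nu\ge cd/n$, and (11) gives $\lambda_d\le Cn^{-1-\alpha}$.

## Conclusions

The nullspace criterion (1) is valid on every connected graph. For $K$-bounded transformations on $\rho$-expanders, it is stable uniformly in the size of the graph if and only if $K<K_*$. In that range, $\lambda_d$ and the distance to transitive consistency control each other with the optimal exponents $1\pm\alpha$, and a modified spectral method achieves the resulting bound on the synchronization error.

The constants have not been optimized, and the proof does not keep them uniform as $K\to1$ or $K\to K_*$. Sharpness of the bound on $\lambda_{d+1}$ has been shown only when $K_*^2$ is an integer.
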